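# A Short Proof of Sparse Recovery by Orthogonal Matching Pursuit with Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative threshold sees only directions. In this paper, that observation is used to give a short proof of the recovery theorem of Yang and de Hoog for orthogonal matching pursuit with thresholding. The residual is rescaled so that it lies as close as possible to its own noiseless part. One application of Pythagoras' theorem then controls the rejection of wrong atoms, the acceptance of a correct atom, and the final error. The proof needs no auxiliary lemma, and it allows more noise and a wider range of thresholds than the original statement.

**Index Terms.** Compressive sensing, global 2-coherence, restricted isometry constant, orthogonal matching pursuit with thresholding.

## I. Introduction

Compressive sensing [1], [2] asks how a sparse vector $a\in\mathbb R^d$ can be found from $n<d$ linear measurements $f=\Phi a$. A direct search for the sparsest solution is intractable in general, so one usually turns to $\ell_1$ minimization [3] or to a greedy method such as orthogonal matching pursuit (OMP) [4], [5].

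At each iteration, OMP scans all the columns of $\Phi$ for the one best correlated with the residual. Orthogonal matching pursuit with thresholding (OMPT) accepts any column whose correlation reaches a fixed fraction $t$ of the norm of the residual. The main theorem of Yang and de Hoog [6, Theorem III.5] gives conditions under which $k$ iterations of OMPT find the support of a $k$-sparse signal from noisy data. Its noiseless form is [6, Theorem III.1].

The only earlier proof known to us is the one in [6]. It rests on three lemmas (B.1, III.3 and III.4 there). The residual is split into a projected signal and a projected noise, as in [7], and the number of atoms still missing is tracked through the estimates. The correlations are then compared with separate upper and lower bounds on the norm of the residual. A further argument with the pseudoinverse gives the error bound.

The contribution of this paper is to replace these steps by one projection onto a line. The thresholding test is unchanged when the residual is multiplied by a nonzero scalar, and we choose the scalar that makes the noise smallest. With this choice a single inequality, (9) below, governs both the selection of atoms and the final error. The result is Theorem III.3. The two theorems of [6], restated as Theorems III.1 and III.2, follow with their original constants and for every threshold that they allow.

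## II. Preliminaries and Notation

Throughout, the columns $\phi_1,\dots,\phi_d$ of $\Phi\in\mathbb R^{n\times d}$, called atoms, have unit Euclidean norm.

### A. Some Notation

- $[d]$: the set $\{1,\dots,d\}$
- $\operatorname{supp}(a)$: the set of $i\in[d]$ with $a_i\ne0$
- $\|a\|_0$: the size of $\operatorname{supp}(a)$
- $|a_{\min}|$: the minimum of $|a_i|$ over $i\in\operatorname{supp}(a)$

### B. Preliminaries

Two measures of the quality of $\Phi$ are used. The first is due to Candès and Tao [3], and the second to Yang and de Hoog [6], [7].

**Definition II.1.** The *restricted isometry constant* $\delta_k$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ whenever $\|x\|_0\le k$.

**Definition II.2.** The *global 2-coherence* is
$$
\nu_k=\max_{j\in[d]}\ \max_{\substack{\Lambda\subseteq[d]\setminus\{j\}\\|\Lambda|\le k}}\Big(\sum_{i\in\Lambda}\langle\phi_i,\phi_j\rangle^2\Big)^{1/2}.
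$$

Both are nondecreasing in $k$. If $x$ is supported in a set $\Lambda$ of size $k$, the definitions and the Cauchy–Schwarz inequality give
$$
\|\Phi x\|_2^2\ge(1-\delta_k)\|x\|_2^2,
\qquad
|\langle\Phi x,\phi_j\rangle|\le\nu_k\|x\|_2\quad(j\notin\Lambda).
\tag{1}
$$

The practice of proving by induction that a pursuit selects only correct atoms is found in Tropp [4] and in Donoho, Elad and Temlyakov [5], and we keep it. For OMP, the sharp condition $\delta_{k+1}<1/\sqrt{k+1}$ was obtained by Mo [8] and extended to noisy data by Wen et al. [9]. Those results compare correlations with one another and do not supply a fixed threshold. Le and Novikov [10] analyze a relative threshold under different hypotheses, namely small mutual coherence and noise with a uniformly random direction.

Two earlier arguments are close to ours. When there is no noise, our two correlation estimates reduce to those of [6], [7]. When there is noise, the nearest relative of (9) is a step in the proof of Zhang's residual reduction lemma [11], as presented by Cohen, Dahmen and DeVore [12, Eq. (2.32)]. That step also leaves the noise unprojected, and it amounts to projecting the residual onto the line through its noiseless part. We exchange the roles of the two vectors, so that the projection can stand in for the residual in the thresholding test. No result from these papers is assumed below.

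## III. Main Results

This section describes the algorithm and states the noiseless theorem, the noisy theorem, and the stronger form from which both follow. The proofs are in the appendices.

---

**Algorithm 1.** The OMPT iteration [6]

**Input:** $\Phi$, $f$, and a threshold $t>0$.

**Initialization:** $\Lambda_0=\emptyset$, $\hat a_0=0$, $r_0=f$.

For $s=0,1,2,\dots$:

1. Choose an index $i$ that passes the test
$$|\langle r_s,\phi_i\rangle|\ge t\|r_s\|_2.\tag{2}$$
2. Set $\Lambda_{s+1}=\Lambda_s\cup\{i\}$.
3. Let $\hat a_{s+1}$ minimize $\|f-\Phi z\|_2$ over all $z\in\mathbb R^d$ supported in $\Lambda_{s+1}$.
4. Set $r_{s+1}=f-\Phi\hat a_{s+1}$.

---

By step 3, $r_s$ is orthogonal to $\phi_i$ for every $i\in\Lambda_s$. As in [6], the theorems concern the estimate $\hat a_k$ after $k$ iterations; stopping rules are discussed in Remarks III.4 and III.5. Each theorem includes the assertion that a passing index exists in each of these iterations, and it holds whichever passing index is chosen.

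We begin with exact measurements.

**Theorem III.1** ([6, Theorem III.1]). *Let $f=\Phi a$ with $\|a\|_0=k\ge1$. Suppose that*
$$
\delta_k+\sqrt k\,\nu_k<1
\tag{3}
$$
*and*
$$
\frac{\nu_k}{\sqrt{1-\delta_k}}<t\le\frac{\sqrt{1-\delta_k}}{\sqrt k}.
\tag{4}
$$
*Then $\hat a_k=a$, and $f$ has no other representation with at most $k$ nonzero coefficients.*

For the noisy case, let
$$
f=\Phi a+w,\qquad \Lambda=\operatorname{supp}(a),\qquad|\Lambda|=k\ge1,\qquad\|w\|_2\le\epsilon,
$$
and write $\eta=\epsilon/|a_{\min}|$ for the relative noise level.

**Theorem III.2** ([6, Theorem III.5]). *Suppose that (3) holds and that*
$$
\epsilon<\frac{\sqrt{1-\delta_k}\,(1-\delta_k-\sqrt k\,\nu_k)}{(\sqrt k+1)\sqrt{1-\delta_k}+(1-\delta_k)+\nu_k}\,|a_{\min}|.
\tag{5}
$$
*Then there are thresholds $t$ with*
$$
\frac{\nu_k|a_{\min}|+\epsilon}{\sqrt{1-\delta_k}\,|a_{\min}|-\epsilon}
<t\le
\frac{(1-\delta_k)|a_{\min}|-\epsilon}{\sqrt{k(1-\delta_k)}\,|a_{\min}|+\epsilon},
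\tag{6}
$$
*and for every such $t$,*
$$
\operatorname{supp}(\hat a_k)=\operatorname{supp}(a),
\qquad
\|\hat a_k-a\|_2^2\le\frac{\epsilon^2}{1-\delta_k}.
\tag{7}
$$

The statement that we prove directly is the following.

**Theorem III.3.** *Suppose that $\delta_k+\eta^2<1$, and put $\rho=\sqrt{1-\delta_k-\eta^2}$. If*
$$
\frac{\nu_k+\eta}{\rho}<t\le\frac{\rho}{\sqrt k},
\tag{8}
$$
*then $\Lambda_k=\Lambda$ and (7) holds.*

Condition (8) is the noiseless condition (4) with $\delta_k$ raised by $\eta^2$ and $\nu_k$ raised by $\eta$. A suitable threshold therefore exists whenever
$$
(\delta_k+\eta^2)+\sqrt k\,(\nu_k+\eta)<1.
$$
This is weaker than (5). For example, with orthonormal atoms and $k=4$ it allows $\eta<\sqrt2-1$, whereas (5) requires $\eta<1/4$.

**Remark III.4.** In the setting of Theorem III.2, the rule of [7], which stops when $\|r_s\|_2\le\epsilon$, halts OMPT after exactly $k$ iterations. Indeed, (5) implies $2\epsilon<\sqrt{1-\delta_k}\,|a_{\min}|$. For $s<k$, the vector $a-\hat a_s$ is supported in $\Lambda$ and retains a nonzero entry of $a$, so (1) gives
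$$
\|r_s\|_2\ge\sqrt{1-\delta_k}\,|a_{\min}|-\epsilon>\epsilon.
$$
For $s=k$, step 3 gives $\|r_k\|_2\le\|f-\Phi a\|_2\le\epsilon$.

**Remark III.5.** The pseudocode in [6] instead stops when $\|r_s\|_2\le t\|f\|_2$. This does not alter the iterates, so the theorems apply whenever that loop reaches iteration $k$. The proof in [6] tacitly assumes that it does, and no proof can remove this assumption.

To see this, take $\Phi=[I,H]$, where $H$ is a $64\times64$ orthogonal matrix with entries $\pm1/8$. Then $\delta_2=1/8$ and $\nu_2=\sqrt2/8$, so (3) holds with $k=2$. For $f=8\phi_1+\phi_2$, every $t$ in (4) has $t\|f\|_2>1$. Hence index 2 fails the first test and index 1 is chosen. Now $\|r_1\|_2=1$, and the loop halts one iteration early. The rule in Remark III.4 avoids this.

## IV. Conclusion

The test used by OMPT depends only on the line spanned by the residual. Projecting the noiseless part of the residual onto that line lets the noiseless argument run with $\delta_k+\eta^2$ and $\nu_k+\eta$ in place of $\delta_k$ and $\nu_k$. Once the support is complete the projection vanishes, and the same inequality becomes the error bound. This proves the recovery theorem of Yang and de Hoog under a weaker condition on the noise.

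## Appendix A. Proof of Theorem III.3

*Proof.* Suppose that $\Lambda_s\subseteq\Lambda$, as is the case for $s=0$. Then $x=a-\hat a_s$ is supported in $\Lambda$, and $r_s=\Phi x+w$. Let $p$ be the orthogonal projection of $\Phi x$ onto the span of $r_s$. Since $r_s$ itself is within $\epsilon$ of $\Phi x$, we have $\|\Phi x-p\|_2\le\epsilon$. Pythagoras' theorem and (1) give
$$
\|p\|_2^2=\|\Phi x\|_2^2-\|\Phi x-p\|_2^2\ \ge\ (1-\delta_k)\|x\|_2^2-\epsilon^2 .
\tag{9}
$$

If $\Lambda_s\ne\Lambda$, then $x$ retains a nonzero entry of $a$. Thus $\|x\|_2\ge|a_{\min}|$ and $\epsilon\le\eta\|x\|_2$, so (9) yields $\|p\|_2\ge\rho\|x\|_2>0$. In particular $p$ is a nonzero multiple of $r_s$, and it may replace $r_s$ in the test (2). By (1) and (8), every $j\notin\Lambda$ fails the test:
$$
|\langle p,\phi_j\rangle|\le|\langle\Phi x,\phi_j\rangle|+\epsilon\le(\nu_k+\eta)\|x\|_2<t\rho\|x\|_2\le t\|p\|_2 .
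$$
Since $\sum_{i\in\Lambda}x_i\langle p,\phi_i\rangle=\langle p,\Phi x\rangle=\|p\|_2^2$, some $i\in\Lambda$ passes it:
$$
\max_{i\in\Lambda}|\langle p,\phi_i\rangle|\ge\frac{\|p\|_2^2}{\|x\|_1}\ge\frac{\|p\|_2^2}{\sqrt k\,\|x\|_2}\ge\frac{\rho}{\sqrt k}\|p\|_2\ge t\|p\|_2 .
$$
The indices in $\Lambda_s$ fail, because their atoms are orthogonal to $r_s$. So the next iteration adds a new element of $\Lambda$, and by induction $\Lambda_k=\Lambda$.

At $s=k$, the residual is orthogonal to $\Phi x$. Hence $p=0$, and (9) is the error bound in (7). Since $\eta^2<1-\delta_k$, this bound gives $\|\hat a_k-a\|_2<|a_{\min}|$. No entry of $\hat a_k$ on $\Lambda$ can therefore vanish, and $\operatorname{supp}(\hat a_k)=\Lambda$. ∎

## Appendix B. Proof of Theorems III.1 and III.2

*Proof of Theorem III.1.* Theorem III.3 with $\epsilon=0$ gives $\hat a_k=a$ and $\Lambda_k=\operatorname{supp}(a)$. Suppose also that $f=\Phi b$ with $m=\|b\|_0\le k$. By (1), $f\ne0$, so $m\ge1$. Condition (4) remains true with $m$ in place of $k$, so the same run of OMPT has $\hat a_m=b$. Thus $a-b$ is supported in $\Lambda_k$ and $\Phi(a-b)=0$. By (1), $b=a$. ∎

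*Proof of Theorem III.2.* It suffices to show that the interval (6) is nonempty and lies inside (8). Put $\sigma=\sqrt{1-\delta_k}$. By (5), $\eta<\sigma^2\le\sigma\le1$, so $\rho=\sqrt{\sigma^2-\eta^2}$ is defined and positive. Condition (6) reads
$$
\frac{\nu_k+\eta}{\sigma-\eta}<t\le\frac{\sigma^2-\eta}{\sqrt k\,\sigma+\eta}.
$$
On cross-multiplying the endpoints, the terms in $\eta^2$ cancel. The interval is therefore nonempty exactly when
$$
\eta\big[(\sqrt k+1)\sigma+\sigma^2+\nu_k\big]<\sigma(\sigma^2-\sqrt k\,\nu_k),
$$
which is (5). Finally, $\sigma-\eta\le\rho\le\sigma$ and $\sigma^2-\eta\le\rho^2$. So the left endpoint is at least $(\nu_k+\eta)/\rho$, and the right endpoint is at most $\rho^2/(\sqrt k\,\rho)=\rho/\sqrt k$. ∎
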